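# Distance Between Convex Polyhedra of Known Combinatorial Type: A Polynomial Lower Bound in Terms of Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent algorithms for the distance between two convex polyhedra in $R^3$ use the incidence structure of the polyhedra and read few of their vertices. We ask how many vertices must be read when the edge graphs may be preprocessed without limit and the coordinates are arbitrary real numbers, known only by reading them. If one polyhedron is simplicial or simple and its graph has treewidth $w$, then every randomized algorithm needs $\Omega(\sqrt w/\log^2 w)$ readings in the worst case, even to decide whether the distance is zero. For some graphs this is $\Omega(N^{1/4}/\log^2N)$, where $N$ is the total number of vertices. Conversely, for any two graphs of treewidth at most $w$, a deterministic algorithm finds a nearest pair of points with $O(\min\{w\log N,\sqrt N\})$ readings. Thus a class of simplicial or simple polyhedra admits polylogarithmic search if and only if its treewidth is polylogarithmic.

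**Key words:** Distance between convex polyhedra, Query complexity, Local descent, Treewidth, Vertex splitting

## 1. Introduction

Given bounded convex polyhedra $\mathcal P,\mathcal Q\subset R^3$ with nonempty interiors, we wish to find points attaining

$$d(\mathcal P,\mathcal Q)=\min\{|\mathbf p-\mathbf q| : \mathbf p\in\mathcal P,\ \mathbf q\in\mathcal Q\}. \tag{1}$$

Llanas, Fernández de Sevilla and Feliu (2003) solve (1) by a descent on pairs of faces, combined with projections. Their input has two parts: *topological data*, which describe the incidences and are supplied once, and the coordinates of the vertices. They ask for a method whose cost grows slowly with the size of the polyhedra, and their experiments show very slow growth.

This division of the input raises a basic question. For convex polygons, the cyclic order of the vertices is enough for a binary search (Chazelle and Dobkin, 1987). Is there an analogous search on a convex polyhedron that is guided by the topological data alone? Such a search would remain valid when the body deforms without changing its combinatorial type.

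We use the following model. A *type* is the labelled edge graph $G$ of a convex polyhedron. A *realization* of $G$ assigns positions $\mathbf x(v)\in R^3$ to its vertices so that they form a convex polyhedron with edge graph $G$. An algorithm may depend in any way on the types of $\mathcal P$ and $\mathcal Q$. It learns about the realizations only by *readings*, each of which returns the exact position of one vertex. We count readings in the worst case, and $N$ denotes the total number of vertices.

Three lines of earlier work are close to this question.

### 1.1. ALGORITHMS THAT PREPROCESS THE COORDINATES

Dobkin and Kirkpatrick (1990) solve (1) in $O(\log^2N)$ time, and Barba and Langerman (2015) detect intersection in $O(\log N)$ time. Both use hierarchies built from the coordinates of all the vertices. These survive rigid motions, but not general deformations.

### 1.2. ALGORITHMS THAT WALK ON THE BOUNDARY

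The methods of Lin (1993), Cameron (1997) and Llanas et al. (2003) move between neighbouring features. Chazelle, Liu and Magen (2006) combine walking with sampling and detect intersection in $O(\sqrt N)$ expected time without preprocessing. They prove a matching lower bound, but it depends on the adjacency lists being unknown. It holds even for polygons, and does not apply when the type is known.

### 1.3. LOCAL SEARCH ON A KNOWN GRAPH

A local minimum of an arbitrary function on a graph with $n$ vertices, separation number $s$ and maximum degree $\Delta$ can be found with $O((s+\Delta)\log n)$ evaluations (Llewellyn et al., 1989; Santha and Szegedy, 2004). Brânzei et al. (2023) prove the randomized lower bound $\Omega((s/\Delta)^{1/4})$, and Sun and Yao (2009) obtain nearly tight bounds for the planar grid. Such lower bounds hide the minimum at the end of a path (Aldous, 1983; Hirsch et al., 1989; Aaronson, 2006).

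These results do not transfer to (1). Mihalisin and Klee (2000) describe the orientations that linear functions can induce on a given type, which is relevant to algorithms that only compare values. A reading, however, returns three real coordinates, and convexity ties them to the rest of the polyhedron. A hidden path must therefore be built into a convex realization without moving any vertex far from the path.

We give such a construction and obtain a negative answer to the question above. For every simplicial or simple type of treewidth $w$, deciding intersection requires $\Omega(\sqrt w/\log^2w)$ readings, even with randomization (Theorem 1). We know of no earlier superlogarithmic lower bound in this model. We also show that $O(\min\{w\log N,\sqrt N\})$ readings suffice to solve (1) for arbitrary types of treewidth at most $w$ (Theorem 2). The two bounds do not match: we identify the governing parameter, but not the exact exponent.

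Section 2 proves the lower bound, Section 3 presents the algorithm, Section 4 draws consequences, and Section 5 lists what remains open.

## 2. A lower bound for every simplicial or simple type

The idea is to fix a point $\mathbf o$ and let a random path in the graph decide which vertex is placed there. Vertices away from the path will keep fixed positions, and vertices near it will reveal only its earlier part. Moving the last vertex slightly then decides whether $\mathbf o$ belongs to the polyhedron.

### 2.1. SPLITTING AND CONTRACTING

A *triangulation* is a simple maximal planar graph with at least four vertices. Triangulations are 3-connected, and by Steinitz's theorem they are exactly the simplicial types (Grünbaum, 1967).

Let $a\ne b$ be neighbours of a vertex $v$. The edges $va$ and $vb$ divide the faces at $v$ into two fans $F_1,F_2$. To *split* $v$ is to replace it by $v_1$ in $F_1$ and by $v_2$ in $F_2$, and to add the faces $v_1v_2a$ and $v_1v_2b$.

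In a triangulation with at least five vertices, an edge is *contractible* if it lies in no separating triangle, that is, if its ends have exactly two common neighbours. Contracting it gives a triangulation and is the inverse of a split.

The first two lemmas are local forms of classical steps in proofs of Steinitz's theorem.

LEMMA 1. *Consider a realization of a triangulation and a split of $v$. There is a vector $\mathbf u$, determined by the split and the positions of $v$ and its neighbours, with the following property. For all sufficiently small $\varepsilon>0$, placing $v_1$ at $\mathbf x(v)+\varepsilon\mathbf u$ and $v_2$ at $\mathbf x(v)$, and moving nothing else, realizes the split triangulation.*

*Proof.* The unit outer normals of the faces at $v$, in cyclic order, span the extreme rays of a pointed three-dimensional cone. Let $\mathbf n_a$ be the sum of the two normals at the edge $va$, and define $\mathbf n_b$ likewise. These vectors lie in the relative interiors of two different facets of the cone. Hence the plane that they span strictly separates the normals of $F_1$ from those of $F_2$. Let $\mathbf u$ be the unit normal of this plane that points to the side of $F_1$.

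For small $\varepsilon$, the point $\mathbf x(v)+\varepsilon\mathbf u$ is strictly beyond the faces of $F_1$ and strictly beneath all others. Adding it to the convex hull replaces $F_1$ by the triangles joining the new point to the boundary edges of $F_1$. This is the required split. □

Since $F_1$ and $F_2$ can be interchanged, we may choose which half of $v$ keeps the old position.

LEMMA 2. *Let the vertices of a triangulation $G$ be partitioned into connected classes whose adjacency graph is also a triangulation. If a class $U$ has more than one vertex, then $U$ or a class adjacent to $U$ contains a contractible edge.*

*Proof.* Take an edge inside $U$. If it is not contractible, it lies in a separating triangle $\Delta$. Let $U'$ be the class of the third vertex of $\Delta$; possibly $U'=U$. The adjacency graph is 3-connected, so the remaining classes together induce a connected subgraph, which lies on one side of $\Delta$. The open disc $D$ on the other side contains only vertices of $U\cup U'$.

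Among the open discs contained in $D$ and bounded by separating triangles, choose one with fewest vertices, and let $z$ be a vertex in it. The class of $z$ also has a vertex on $\Delta$, so some edge $zz'$ lies inside that class. A separating triangle through $zz'$ would bound a disc inside the chosen one with fewer vertices. Hence $zz'$ is contractible. □

### 2.2. REALIZING A MAP LOCALLY

Let $\rho$ be the absolute constant given by Lemma 3 below. Let $T=2^L\ge2$, and put

$$B=4T+8,\qquad M=T+2\rho+3 .$$

The *board* is a square of side $MB$ divided into unit squares, called *pixels*. The rest of the sphere $R^2\cup\{\infty\}$ is denoted by $O$.

Until the end of Section 2.4, $G$ is a triangulation with an $(MB+2)\times(MB+2)$ grid minor. Merge the boundary cycle of this grid into one branch set, and distribute the unused vertices among the branch sets, keeping them connected. This partitions the vertices of $G$ into connected sets, one for each pixel and one for $O$. Cells that share a side have adjacent sets.

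A *map* is a subdivision of the sphere into at least four closed topological discs, called *regions*, such that:

- one region is $O$ and the others are unions of pixels;
- no point lies in four regions;
- two regions that meet do so in a single arc.

The adjacency graph of a map is a triangulation. Each region gives a connected class of vertices of $G$. The adjacency graph of these classes is planar and contains that of the map, so by maximality the two are equal.

To define the *base map*, divide the board into $M^2$ squares of side $B$. Wherever four squares meet, transfer the upper left pixel of the lower right square to the lower left square. The resulting regions, together with $O$, are called *blocks*.

The blocks other than $O$ have integer coordinates in $[-\rho-1,\,T+\rho+1]^2$. The *level* $\lambda(b)$ of such a block is the sum of its coordinates. Distance between blocks is measured in the graph where two blocks are adjacent if their coordinates differ by at most 1 in each place, and $O$ is adjacent to the blocks on the boundary. Every vertex of $G$ belongs to one block.

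A *realized map* is a map together with:

- a realization of its adjacency graph, which gives each region a position in $R^3$;
- a *home* block for each region, such that the region is covered by the blocks at distance at most 2 from its home.

The home of $O$ is $O$, and in the base map each block is its own home. Adjacent regions have homes at distance at most 5. Two realized maps *agree at* a block $b$ if they have the same regions with home $b$, in the same positions.

LEMMA 3. *There is an absolute constant $\rho$ with the following property. To the members of any finite family of realized maps one can assign realizations of $G$ so that:*

(a) *the position of each region is the position of a vertex in its class;*

(b) *if two maps agree at all blocks within distance $\rho$ of the block of $v$, then $v$ has the same position in the two realizations.*

*Proof.* Let the blocks within distance 20 of $O$ form one *site*, and let every other block be a site by itself. Give the first site its own colour, and colour the others by their coordinates modulo 21. There are at most 442 colours, every site has diameter at most 40, and different sites of one colour are at distance at least 21. Number the vertices and edges of $G$.

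*First stage.* For each map, start from $G$ and treat the sites colour by colour, in a fixed order. At a site $Z$, consider the classes whose homes are within distance 5 of $Z$. As long as one of them contains a contractible edge, contract the first such edge in the numbering.

By Lemma 2, when this stops every class with home in $Z$ is a single vertex. After all sites have been treated, the current triangulation is therefore the adjacency graph of the map. Give it the prescribed realization.

*Second stage.* Undo the contractions in reverse order by Lemma 1. At each split, the half containing the lowest numbered vertex of $G$ keeps the old position. This gives (a).

For the $k$-th split at the site $Z$, use the same number $\varepsilon(Z,k)$ in all maps. These numbers can be chosen in the order of execution, since each must be small enough for only finitely many maps.

*Locality.* Let the *state* at a block $b$ consist of the regions with home $b$, the record of the operations performed in their classes, and the current positions in those classes. In either stage, the work at $Z$ changes states only within distance 5 of $Z$. It is determined by the states within distance 10 of $Z$, because contractibility and the vector of Lemma 1 depend only on the vertices concerned and their neighbours.

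Sites of one colour therefore do not interfere. The state at $b$ after a colour is treated is determined by the previous states within distance $5+40+10=55$ of $b$. At most 884 colours are treated in the two stages together. Finally, the home of the region of $v$ is within distance 2 of the block of $v$. Thus (b) holds with $\rho=2+55\cdot884$. □

### 2.3. CARRYING A POSITION ALONG A STAIRCASE

A *staircase* is a sequence of blocks $\gamma=(b_0,\dots,b_T)$ that starts at $(0,0)$ and advances by $(1,0)$ or $(0,1)$ at each step. Thus $\lambda(b_t)=t$. Fix a realization of the base map, and let $\mathbf o$ be the position of $b_0$.

We push a finger of $b_0$ along $\gamma$, dragging each border that it meets around its tip. Nested detours of this kind are familiar from drawings with prescribed vertex positions (Pach and Wenger, 2001). The dragged regions are then cut into short pieces, so that their earlier parts carry no information about the later course of $\gamma$.

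LEMMA 4. *For each staircase $\gamma$ there is a realized map $\mathcal M_\gamma$ such that:*

(a) *it agrees with the base map at every block outside $\gamma$;*

(b) *for each block $b\ne O$, the regions with home $b$ and their positions are determined by the blocks $b_t$ with $t\le\lambda(b)+2$;*

(c) *its positions include all those of the base map, and the region with position $\mathbf o$ is contained in $b_T$.*

*Proof.* Let $c_t$ be the centre of the square of $b_t$. For $j\le t$, let $N(j,t)$ be the set of pixels contained in the neighbourhood of radius $j+1$, in the maximum norm, of the polygonal line $c_jc_{j+1}\dots c_t$. Define the sets of pixels

$$R(j,t)=\bigl(b_j\cup N(j,t)\bigr)\setminus\bigcup_{i<j}N(i,t).$$

For $t\ge1$ they have the following shapes.

- $R(0,t)$ is $b_0$ with a finger of width 2 that reaches $c_t$.
- For $0<j<t$, the set $R(j,t)$ consists of the two parts of $b_j$ on either side of the line, joined by a U-shaped strip of width 1. The two arms of this strip run through $b_{j+1},\dots,b_t$ and meet beyond $c_t$.
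- $R(t,t)$ is the part of $b_t$ that surrounds these nested strips.

Let $\mathcal H_t$ be the base map with $b_0,\dots,b_t$ replaced by $R(0,t),\dots,R(t,t)$. Then $\mathcal H_0$ is the base map.

Let $S_t\subset b_{t-1}\cup b_t$ be the rectangle of points within distance $T+2$, in the maximum norm, of the segment $c_{t-1}c_t$. The subdivisions $\mathcal H_{t-1}$ and $\mathcal H_t$ coincide outside $S_t$. Inside $S_t$, the borders of each consist of $t$ disjoint arcs, with the same pairs of endpoints on the boundary of $S_t$. Hence a homeomorphism $\phi_t$ of the sphere, equal to the identity outside $S_t$, takes $\mathcal H_{t-1}$ to $\mathcal H_t$.

We define maps $\mathcal M_t$, with positions, that subdivide the $\mathcal H_t$. Start with the base map $\mathcal M_0$. Step $t$ consists of two operations.

1. Apply $\phi_t$ to $\mathcal M_{t-1}$, each region keeping its position in $R^3$.
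2. If $t\ge2$, cut both arms of $R(j,t)$, for $j=t-1,\dots,1$ in this order, and then cut the finger of $R(0,t)$. The cuts of $R(j,t)$ are made inside $b_t$, parallel to the side by which the staircase enters $b_t$, at depth $j+1$ from that side.

The cuts of step $t$ have depth at most $T$, whereas $c_t$ has depth $2T+4$. They therefore avoid all the later rectangles $S_{t+1},S_{t+2},\dots$. So the later homeomorphisms leave them in place, and all regions remain unions of pixels.

Each cut crosses one region and joins interior points of its borders with two different regions. For $j\ge1$ these are pieces of $R(j-1,t)$ and $R(j+1,t)$. For $j=0$ they are the two pieces just left behind by the cuts of $R(1,t)$. No endpoint is an existing junction, because neighbouring strips are cut at different depths.

Consequently each cut produces a map, and splits one vertex of the adjacency graph. Realize this split by Lemma 1, letting the forward piece keep the old position. For the $k$-th cut of step $t$, use one value $\varepsilon(t,k)$ that is small enough for all staircases. Then $\mathcal M_t$ and its positions depend only on $b_0,\dots,b_t$, and the region containing $c_t$ has position $\mathbf o$.

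Put $\mathcal M_\gamma=\mathcal M_T$. Blocks outside $\gamma$ have not changed and are their own homes. The home of any other region is the first block of $\gamma$ that contains one of its pixels.

A piece left behind at step $t$ never changes again. It lies in $b_{t-1}\cup b_t$ and has home $b_{t-1}$, with one exception: the first piece of the finger, cut at step 2, lies in $b_0\cup b_1\cup b_2$ and has home $b_0$. The forward pieces of the last step and the region $R(T,T)$ lie in $b_T$. Thus $\mathcal M_\gamma$ is a realized map, and (a), (b), (c) follow. □

Apply Lemma 3 to the base map and all the maps $\mathcal M_\gamma$. This gives realizations $\mathbf x_0$ and $\mathbf x_\gamma$ of $G$.

Call a vertex $v$ a *hit* if its block $b$ is within distance $\rho$ of a block of $\gamma$. Vertices of $O$ are never hits. For the others, put $\ell(v)=\lambda(b)+2\rho+2$. Every staircase stays at distance more than $\rho+1$ from $O$, so the blocks of $\gamma$ within distance $\rho$ of $b$ have coordinates within $\rho$ of those of $b$. Lemmas 3 and 4 now give three properties.

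(P1) If $v$ is not a hit, then $\mathbf x_\gamma(v)=\mathbf x_0(v)$.

(P2) The blocks $b_t$ with $t\le\ell(v)$ determine both $\mathbf x_\gamma(v)$ and whether $v$ is a hit.

(P3) Some vertex $v_\gamma$ in the block $b_T$ has $\mathbf x_\gamma(v_\gamma)=\mathbf o$.

Let $\mathbf c$ be an interior point of the polyhedron of the base map. By Lemmas 3(a) and 4(c), it is interior to all the polyhedra $\mathbf x_\gamma$. Obtain $\mathcal P_\gamma^\pm$ from $\mathbf x_\gamma$ by moving only $v_\gamma$, to

$$\mathbf o\pm\delta(\mathbf o-\mathbf c).$$

All faces are triangles and there are finitely many staircases. So for a small $\delta>0$ all these polyhedra realize $G$ and contain $\mathbf c$ in their interiors. Moreover,

$$\mathbf o\in\operatorname{int}\mathcal P_\gamma^+,\qquad \mathbf o\notin\mathcal P_\gamma^-. \tag{2}$$

The second relation holds because $\mathbf o$ is an extreme point of the polyhedron $\mathbf x_\gamma$.

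### 2.4. RANDOM STAIRCASES

We use a staircase whose slope is a sum of contributions from all scales, in the manner of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998).

Take independent variables $\xi_I$, uniform on $[0,1]$, one for each dyadic interval $I\subset\{1,\dots,T\}$ of length $1,2,\dots,2^{L-1}$. Put

$$\sigma_s=\frac1L\sum_{I\ni s}\xi_I,\qquad \eta_t=\lfloor\sigma_1+\dots+\sigma_t\rfloor,\qquad b_t=(t-\eta_t,\ \eta_t).$$

Since $0\le\sigma_s\le1$, this is a staircase. Let $\mathcal F_\tau$ be the family of variables whose intervals meet $\{1,\dots,\tau\}$. It determines $b_0,\dots,b_\tau$.

LEMMA 5. *Let $A=8(2\rho+1)^2L$. If $\ell(v)>\tau$, then*

$$\Pr(v\text{ is a hit}\mid\mathcal F_\tau)\le\frac{A}{\ell(v)-\tau}.$$

*Proof.* For $\tau<t\le T$, the set $\{\tau+1,\dots,t\}$ contains one of the intervals $I$ with $|I|\ge(t-\tau)/4$. The variable $\xi_I$ is not in $\mathcal F_\tau$, and it enters $\sigma_1+\dots+\sigma_t$ with coefficient $|I|/L$. Hence a given block of level $t$ lies on $\gamma$ with conditional probability at most $4L/(t-\tau)$.

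We may assume $\ell(v)-\tau>A$. At most $(2\rho+1)^2$ blocks can make $v$ a hit. Each has level $t\ge\ell(v)-4\rho-2$, so that $t-\tau\ge(\ell(v)-\tau)/2$. Summing over these blocks gives the bound. □

LEMMA 6. *Choose $\gamma$ as above, and choose a sign uniformly and independently. An algorithm that makes at most $q$ readings of $\mathcal P_\gamma^\pm$ determines the sign with probability at most*

$$\frac12+\frac{qA(2+\ln T)}{T}.$$

*Proof.* By fixing its random choices we may assume that the algorithm is deterministic. We may also assume that it reads no vertex of $O$, since those positions are constant.

We follow the run with a counter $\tau$, initially 0, and keep $\mathcal F_\tau$ exposed. Call a vertex $v$ that has been read *pending* if $\ell(v)>\tau$, and put

$$\Phi=\sum_{v\text{ pending}}\frac{A}{\ell(v)-\tau}.$$

The counter changes by two rules, and we stop following the run if it reaches $T$.

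1. Before each reading, increase $\tau$ by 1 as long as $\Phi>1/2$.
2. If the vertex $v$ now read has $\ell(v)>\tau$ and is a hit, set $\tau=\min\{\ell(v),T\}$.

While $\tau<T$, no pending vertex is a hit. By (P3), reading $v_\gamma$ sets $\tau=T$, so until then the answers are those of $\mathbf x_\gamma$ and do not depend on the sign.

By (P1), the answers at pending vertices are those of $\mathbf x_0$. By (P2), all other answers, and which of those vertices are hits, are determined by $\mathcal F_\tau$. Therefore, given the history, the unexposed variables have their original distribution conditioned on the event that no pending vertex is a hit.

Just before a reading, rule 1 and Lemma 5 show that this event has probability at least $1/2$ given $\mathcal F_\tau$. So a newly read vertex $v$ with $\ell(v)>\tau$ is a hit with conditional probability at most $2A/(\ell(v)-\tau)$. Rule 2 thus increases $\tau$ by at most $2A$ per reading in expectation.

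Rule 1 is applied at distinct values of $\tau$ in $\{0,\dots,T-1\}$, and at each of them $2\Phi>1$. Summed over these values, one vertex contributes at most $A(1+\ln T)$ to $\Phi$. Hence rule 1 is applied at most $2qA(1+\ln T)$ times.

The expected final value of $\tau$ is therefore at most $2qA(2+\ln T)$. By Markov's inequality,

$$\Pr(\tau\text{ reaches }T)\le \frac{2qA(2+\ln T)}{T}.$$

If $\tau$ does not reach $T$, the algorithm is right with probability $1/2$. The bound follows. □

### 2.5. THE LOWER BOUND

THEOREM 1. *There is an absolute constant $c_0>0$ with the following property. Let $G$ be a simplicial or simple type of treewidth $w$, and let $G'$ be any type. Then $G'$ has a realization $\mathcal Q$ such that every randomized algorithm that decides whether $d(\mathcal P,\mathcal Q)=0$, with probability at least $2/3$ for each realization $\mathcal P$ of $G$, makes at least*

$$c_0\,\frac{\sqrt w}{\log^2w}$$

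*readings in the worst case. This holds even if $\mathcal Q$ is known to the algorithm.*

*Proof.* At least one reading is always needed, so we may assume that $w$ is large.

Suppose first that $G$ is simplicial. A planar graph with no $g\times g$ grid minor has treewidth at most $6g-5$ (Robertson et al., 1994). Since $MB+2=O(T^2)$, the construction applies with a power of two $T=\Omega(\sqrt w)$.

By (2) and finiteness, a small ball about $\mathbf o$ lies inside every $\mathcal P^+_\gamma$ and misses every $\mathcal P^-_\gamma$. Take $\mathcal Q$ inside this ball. The algorithm then determines the sign with probability at least $2/3$, and Lemma 6 gives $q=\Omega(T/\log^2T)$.

Now suppose that $G$ is simple. Its dual is a triangulation of treewidth at least $w-1$ (Bouchitté et al., 2003). Apply the construction to the dual, take $\mathbf c$ as the origin, and pass to the polars of the $\mathcal P_\gamma^\pm$. These realize $G$, and one reading of a polar can be simulated by three readings of $\mathcal P_\gamma^\pm$.

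By (2), the polar of $\mathcal P_\gamma^+$ lies in the open halfspace $\mathbf o\cdot\mathbf y<1$, whereas the polar of $\mathcal P_\gamma^-$ contains a point $\mathbf y_\gamma$ with $\mathbf o\cdot\mathbf y_\gamma>1$. Place a realization of $G'$ in the halfspace $\mathbf o\cdot\mathbf y\ge1$, with one face on the bounding plane. Dilate it about a point in the relative interior of that face until it contains all the $\mathbf y_\gamma$. With this $\mathcal Q$, intersection again determines the sign, and Lemma 6 applies. □

## 3. A separator algorithm

In this section the types are arbitrary. We combine separator search (Llewellyn et al., 1989) with the observation of Clarkson (1995) that the solution of a relaxation, unless it is optimal, violates one of a bounded number of essential constraints. Vertices of high degree are handled by working on a cubic graph.

The *truncation* $\hat G$ of $G$ has a node $(v,e)$ for each vertex $v$ and each edge $e=vv'$ at $v$. This node is adjacent to $(v',e)$ and to the two nodes $(v,f)$ with $f$ next to $e$ around $v$. We call the $(v,e)$ the *nodes of* $v$.

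If $G$ has $n$ vertices and treewidth $w$, then $\hat G$ is planar, has $O(n)$ nodes, and has treewidth $O(w)$. Indeed, contracting a perfect matching of $\hat G$ gives the medial graph of $G$. The carving-width of the medial graph is twice the branchwidth of $G$ (Seymour and Thomas, 1994), and it bounds the treewidth of the medial graph up to a constant factor.

A *$(k,h)$-tree* for $\hat G$ is a rooted tree of connected node sets, with at most $h$ levels, whose root is the set of all nodes. Each set $C$ in the tree has a nonempty subset $S(C)$ of at most $k$ nodes, and the children of $C$ are the components of $C\setminus S(C)$.

Recursive balanced separators give an $(O(w),O(\log n))$-tree. The separators of Lipton and Tarjan (1979), removed one node at a time, give a $(1,O(\sqrt n))$-tree. Both depend only on the type.

LEMMA 7. *Let a nonempty set of nodes of $\hat G$ be marked, and let $\mathbf s\in R^3$. Let $v_0$ maximize $\mathbf s\cdot\mathbf x(v)$ among the vertices with a marked node, and put*

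$$W=\{v:\mathbf s\cdot\mathbf x(v)>\mathbf s\cdot\mathbf x(v_0)\}.$$

*Suppose that both ends of $e$ have been read for every marked node $(v,e)$. With $O(1)$ further readings one can select a node with the following property: if $W\ne\emptyset$, the selected node is unmarked and lies in the same component of the unmarked subgraph as all nodes of vertices of $W$.*

*Proof.* From every vertex there is a path, increasing in the direction $\mathbf s$, to the face that is extreme in that direction. Hence, if $W$ is nonempty, it induces a connected subgraph of $G$ and contains a neighbour of $v_0$. The nodes of its vertices are then unmarked and connected in $\hat G$.

Let $\mathbf n$ be the sum of outer normals of three faces at $v_0$, which can be computed from $O(1)$ readings. For each edge $e=v_0v'$ put

$$\mathbf y_e=\frac{\mathbf x(v')-\mathbf x(v_0)}{\mathbf n\cdot(\mathbf x(v_0)-\mathbf x(v'))}.$$

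The denominator is positive, since an edge lies on only two faces. The points $\mathbf y_e$, in their cyclic order around $v_0$, are the vertices of a convex polygon. Also, $v'\in W$ if and only if $\mathbf s\cdot\mathbf y_e>0$.

Choose $e=v_0v'$ to maximize $\mathbf s\cdot\mathbf y_e$ among the marked nodes $(v_0,e)$, and examine the two edges next to it.

If neither has a larger value, then $e$ gives the maximum over the whole polygon. Select $(v',e)$. If $W\neq\emptyset$, then $v'\in W$.

Otherwise select $(v_0,f)$, where $f$ is an edge next to $e$ with a larger value. The edges with values larger than that of $e$ form an arc of unmarked nodes. This arc contains $f$ and an edge of maximum value. If $W\ne\emptyset$, the latter edge leads into $W$. □

### 3.1. THE ALGORITHM

Assume that both truncations have $(k,h)$-trees. To *open* a set $C$ of a tree is to mark each node $(v,e)$ of $S(C)$ and read both ends of $e$. At every moment, the components of the unmarked subgraph are sets of the tree.

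```
open the roots of both trees
repeat 8h times
    X, X' = positions of the vertices of P, Q having a marked node
    compute a nearest pair p in conv X, q in conv X'
    if p = q, return (p, q)
    apply Lemma 7 to P with s = q - p, and to Q with s = p - q
    for each selected node that is unmarked,
        open its component in the unmarked subgraph
return the last pair (p, q) computed
```

THEOREM 2. *Let $\mathcal P$ and $\mathcal Q$ have known types of treewidth at most $w$, with $N$ vertices in total. A nearest pair of points can be found deterministically with $O(\min\{w\log N,\sqrt N\})$ readings. After preprocessing the types alone, it can be found with $O(w\log N)$ readings in $O(w\log^2N)$ time on a real RAM.*

*Proof.* Fix a nearest pair $\mathbf p^*,\mathbf q^*$. Write each of these points as a convex combination of at most four vertices, and choose one node of each such vertex. Call these nodes, of which there are at most eight, the *witnesses*.

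Consider a round whose pair $\mathbf p,\mathbf q$ is not optimal, and let $\mathbf s=\mathbf q-\mathbf p$. Then $\mathbf s\cdot\mathbf p$ is the maximum of $\mathbf s\cdot\mathbf x$ on $X$, and $\mathbf s\cdot\mathbf q$ is its minimum on $X'$. If the vertices of the witnesses obeyed these same bounds, we would have

$$\mathbf s\cdot(\mathbf q^*-\mathbf p^*)\ge|\mathbf s|^2,$$

and hence $|\mathbf q^*-\mathbf p^*|\ge|\mathbf q-\mathbf p|$, a contradiction. So the vertex of some witness belongs to the set $W$ of Lemma 7, for one of the two polyhedra. The round therefore opens a set containing that witness.

A witness lies in at most $h-1$ sets other than the root. Thus at most $8(h-1)$ rounds have a pair that is not optimal. The distance $|\mathbf p-\mathbf q|$ never increases, so the returned pair is optimal.

Each round makes $O(k)$ new readings, for a total of $O(kh)$. The two kinds of tree give the two bounds on readings.

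A nearest pair for the hulls of $O(kh)$ points is given by a convex quadratic program in a fixed number of variables, which can be solved deterministically in linear time (Megiddo, 1984; Chazelle and Matoušek, 1996). The rest of a round also takes $O(kh)$ time. The total is $O(kh^2)$, which is $O(w\log^2N)$ for the first kind of tree. □

## 4. Consequences

COROLLARY 1. *Let $\mathcal C$ be a class of types, each simplicial or simple. The following are equivalent.*

1. *For pairs of types in $\mathcal C$, problem (1) can be solved deterministically with $\log^{O(1)}N$ readings.*
2. *For pairs of types in $\mathcal C$, intersection can be decided with probability at least $2/3$ using $\log^{O(1)}N$ readings.*
3. *The members of $\mathcal C$ with $n$ vertices have treewidth $\log^{O(1)}n$.*

*Proof.* Clearly 1 implies 2. Theorem 1 with $G'=G$ shows that 2 implies 3. Theorem 2 shows that 3 implies 1. □

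A square grid with one diagonal in each cell, together with one more vertex joined to its boundary, is a triangulation of treewidth $\Omega(\sqrt n)$. Pairing it with a tetrahedron gives the first line of the following table.

| Known types | Readings necessary (randomized) | Readings sufficient (deterministic) |
|---|---|---|
| Worst pair with $N$ vertices | $\Omega(N^{1/4}/\log^2N)$ | $O(\sqrt N)$ |
| Any pair of simplicial or simple types, larger treewidth $w$ | $\Omega(\sqrt w/\log^2w)$ | $O(w\log N)$ |

These results help to interpret the experiments of Llanas et al. (2003). Their large test polyhedra are inscribed in ellipsoids and have ten radial subdivisions, while only the number of axial subdivisions grows. Such graphs have bounded treewidth. Theorem 2 therefore gives an algorithm with $O(\log N)$ readings for every convex realization of them.

If both numbers of subdivisions grow in proportion and the faces are triangulated, the treewidth has order $\sqrt N$. By Theorem 1, no rule of descent and no choice of initial faces can then guarantee polylogarithmic cost over all realizations.

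## 5. Conclusion

For simplicial and simple polyhedra, treewidth determines the number of vertices that must be read, up to a polynomial and a factor $\log N$. In particular, the polylogarithmic bounds of Section 1.1 cannot be obtained from topological data alone. Three questions remain open.

- The worst-case exponent lies between $1/4$ and $1/2$, and we have not determined it. Our construction loses a square root because a staircase with $T$ steps drags $T$ nested strips along with it.
- Theorem 1 does not cover types that are neither simplicial nor simple. Coplanarity conditions prevent a direct use of Lemma 1 for them.
- The hard realizations involve many different scales. We claim no lower bound for coordinates with few bits, or for polyhedra with well-shaped faces.
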